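# Locally Private Sparse Covariance Matrix Estimation: Shared Randomness Helps Exactly Beyond Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of a $p\times p$ covariance matrix with $s$ nonzero entries per row from $n$ users under $\epsilon$-local differential privacy. Each coordinate is only assumed to have a bounded moment of order $m>2$. Up to logarithmic factors, the minimax spectral risk is $s^{1/2+1/m}(p^2/n\epsilon^2)^{1/2-1/m}$ when the users share a random seed, and interaction does not improve it. For non-interactive protocols without a shared seed, the risk is the same if $m\le4$. If $m>4$, the factor $s^{1/2+1/m}$ becomes $s^{1-1/m}$, provided that $s\le p^{(m-2)/(2m-2)}$ and the resulting rate is at most one. Thus shared randomness saves a polynomial number of samples precisely when more than four moments are bounded.

**Keywords:** local differential privacy; bounded moments; sparse covariance matrix; shared randomness; minimax lower bound

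**MSC:** 62C20; 62H12; 68P27

## 1. Introduction

Sparsity makes it possible to estimate a large covariance matrix from few observations. Without privacy constraints, thresholding the sample covariance matrix entry by entry is rate optimal in the spectral norm [2,3].

Under local differential privacy (LDP), each user randomizes his or her record before sending it to a server. The usual approach to sparse covariance estimation in this model also thresholds a noisy sample covariance matrix, and the users act independently.

This paper determines the best possible error under LDP when the data have only finitely many moments. The answer improves on the thresholding bound by a power of the sparsity. It also depends on whether the users have a common random seed, although the seed contains no information about the data.

### 1.1. Related Work and Our Contributions

Wang and Xu [4] introduced private thresholding for sub-Gaussian vectors in the unit ball. In [5] they gave a non-interactive lower bound with logarithmic dependence on $p$. Li and Wang [1] extended the upper bounds to coordinates with slightly more than four moments, still with $\|X\|_2=1$. They asked for lower bounds and for bounds in expectation under such moment assumptions. For sub-Gaussian data and a trusted curator, Kumar et al. [6] and Zhang [7] obtained nearly matching bounds without the unit norm condition.

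Under LDP, shared randomness is known to give polynomial savings in testing [8]. It also helps frequency estimation when messages must be short [9]. In standard unstructured estimation problems, neither shared randomness nor interaction helps [10–12], although interaction helps in some sparse mean problems [10]. We know of no earlier problem of estimating a parameter in a norm where, with unrestricted messages, a shared seed changes the LDP rate polynomially.

Our contributions are the following.

(i) We find the minimax risk, in expectation, for every $m>2$ and every sparsity. A one-bit non-interactive protocol attains it up to logarithms, and the lower bound allows full interaction.

(ii) We find the minimax risk without shared randomness, in the range stated in the abstract. The lower bound is the main technical result. Its prior is fitted to the protocol by a fixed point argument.

(iii) Together, these results show that the absence of a seed multiplies the sample size by $s^{(m-4)/(m-2)}$ when $m>4$, up to logarithms. When $m\le4$, it costs only logarithms.

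### 1.2. Notations

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the entrywise Euclidean norm and inner product of arrays. Mutual information is denoted by $\mathcal I$. The map $\operatorname{clip}$ is the projection onto $[-1,1]$, and $g_m=\mathbb E|N(0,1)|^m$. The letters $c,C$ denote positive absolute constants. Put

$$N=n\epsilon^2,\qquad \beta=\frac12-\frac1m,\qquad \Lambda=\log(np).$$

Throughout, $m>2$, $p\ge16$, $2\le s\le p$, $0<\epsilon\le1$ and $N\ge p^2/s$. At $N=p^2/s$, the risk already has the trivial order $s$.

### 1.3. Organization of this Paper

Section 2 describes the model. Section 3 gives two algorithms and the corresponding lower bounds. Section 4 combines them into the main theorem, and Section 5 states what remains open. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Sparse Covariance Estimation

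The users hold independent copies of $X\in\mathbb R^p$. Let $\mathcal P_m(s)$ be the class of laws satisfying two conditions.

**Condition (i).** $\mathbb EX=0$ and $\mathbb E|X_i|^m\le1$ for all $i$.

**Condition (ii).** Every row of $\Sigma=(\sigma_{ij})=\mathbb EXX^T$ has at most $s$ nonzero entries.

**Remark 1.** We do not impose $\|X\|_2=1$, which would exclude the normal and $t$-distributions that motivate [1].

Our two rates are $s\theta_{\rm pub}$ and $s\theta_{\rm pri}$, where

$$\theta_{\rm pub}(s)=s^{-\beta}(p^2/N)^\beta,\qquad \theta_{\rm pri}(s)=s^{-\min\{\beta,1/m\}}(p^2/N)^\beta .$$

The upper bounds use Condition (ii) only through the inequality

$$\max_i\sum_j\min\{|\sigma_{ij}|,\theta\}\le s\theta, \tag{1}$$

with $\theta=\theta_{\rm pub}$ or $\theta=\theta_{\rm pri}$. If (1) holds for one $\theta$, it holds for all larger ones.

We need the following bound of Bandeira and van Handel.

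**Lemma 1** ([17], Corollary 3.12 and Remark 3.13). *Let $Y$ be a square matrix of order at most $p$ whose entries are centered and independent, or independent up to symmetry. Suppose that $|Y_{ij}|\le\sigma_*$ and that the variances in each row and column sum to at most $\bar\sigma^2$. Then*

$$\mathbb P\{\|Y\|_2\ge C\bar\sigma+t\}\le2pe^{-ct^2/\sigma_*^2},\qquad \mathbb E\|Y\|_2\le C(\bar\sigma+\sigma_*\sqrt{\log p}).$$

### 2.2. Local Differential Privacy: Three Kinds of Protocols

**Definition 1.** A kernel $Q$ is $\epsilon$-LDP if $Q(S\mid x)\le e^\epsilon Q(S\mid x')$ for all $x,x'\in\mathbb R^p$ and all events $S$. Message spaces are standard Borel.

**Definition 2.** We consider three kinds of protocols.

- In a *private-coin* protocol, each user $u$ independently sends one message through a fixed $\epsilon$-LDP kernel $Q_u$. The kernels may differ between users.
- In a *public-coin* protocol, the kernels may also depend on a public random seed that is independent of the data.
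- In an *interactive* protocol, users may in addition speak repeatedly and respond to earlier messages. Changing one record may change the law of the whole transcript by a factor of at most $e^\epsilon$.

The corresponding minimax risks $\mathcal R_{\rm pri}\ge\mathcal R_{\rm pub}\ge\mathcal R_{\rm int}$ are defined by

$$\inf_{\text{protocol},\,\hat\Sigma}\ \sup_{P\in\mathcal P_m(s)}\mathbb E\|\hat\Sigma-\Sigma\|_2 .$$

We use the standard product form of transcripts [12,16]. If the inputs range over a finite set, the transcript of an interactive protocol has a density

$$\prod_{u=1}^n q_u(z,x_u),\qquad\text{with } q_u(z,x)\le e^\epsilon q_u(z,x'). \tag{2}$$

The product is obtained by collecting the factors that belong to each user. The inequality then follows from privacy.

## 3. Two Methods for Privacy Protection

### 3.1. Algorithm with Shared Randomness

Thresholding makes small errors that can add up coherently along a row. Algorithm 1 measures a random subset of the entries more accurately and uses them to correct this bias. The telescoping estimator is that of Rhee and Glynn [13]. Spectral approximation by entry sampling goes back to [14], and Zhang [7] used a related multiscale reconstruction in the central model.

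**Algorithm 1 (Multilevel LDP thresholding).**

*Input:* $L=\lceil\log_2s\rceil$, a large absolute constant $C_1$ and, for $0\le l\le L$,

$$n_l=\Big\lfloor\frac{2^ln}{2(L+1)p^2}\Big\rfloor,\quad x_l=\frac{C_1\Lambda^2p^2}{2^lN},\quad T_l=x_l^{-1/m},\quad\theta_l=x_l^\beta .$$

1. From the seed, draw independent levels $h_e\in\{0,\dots,L\}$ for $e=(i,j)$, $i\le j$, with $\mathbb P\{h_e\ge l\}=2^{-l}$. Redraw all levels until $\sum_e\sum_{l\le h_e}n_l\le n$.
2. Give each pair $(e,l)$ with $l\le h_e$ its own batch of $n_l$ users. Each user in the batch sends a sign $b$ with $\mathbb E[b\mid X]=\tanh(\epsilon/2)\operatorname{clip}(X_iX_j/T_l)$.
3. Let $y_{e,l}$ be $T_l\coth(\epsilon/2)$ times the batch average. Set $z_{e,l}=\operatorname{clip}(y_{e,l})\mathbf 1\{|y_{e,l}|>3\theta_l\}$. If $x_l\ge1$ or $l=-1$, set $z_{e,l}=0$ instead.
4. Return the symmetric matrix with entries $\hat\sigma_e=\sum_{l=0}^{h_e}2^l(z_{e,l}-z_{e,l-1})$.

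**Remark 2.** A sign whose conditional mean is at most $\tanh(\epsilon/2)$ in absolute value is $\epsilon$-LDP. Hence Algorithm 1 is a public-coin protocol.

**Theorem 1.** *For every $P\in\mathcal P_m(s)$, the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat\Sigma-\Sigma\|_2\le C\Lambda^2\,s^{1/2+1/m}(p^2/N)^\beta .$$

**Theorem 2.** $\mathcal R_{\rm int}\ge c\,s^{1/2+1/m}(p^2/N)^\beta$.

### 3.2. Algorithm without Shared Randomness

Without a seed, we use the fact that the bias caused by truncating $\|X\|_2$ is positive semidefinite with a small diagonal. It therefore has little effect on test matrices of small spectral norm. The next lemma splits a sparse sign matrix into pieces, each of which will be tested at its own truncation level.

Put $k=2s$ and $L=\lceil\log_2k\rceil$. For nonempty $I,J\subseteq[p]$, let $\mathcal A_{IJ}$ be the set of $\{0,\pm1\}$-matrices supported on $I\times J$ with at most $k$ nonzero entries in each row and column.

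**Lemma 2.** *Let $a=\min\{|I|,|J|\}$ and $d=\max\{|I|,|J|\}$. There are sets $\mathcal T_l(I,J)$, $0\le l\le L$, of matrices supported on $I\times J$ such that every $A\in\mathcal A_{IJ}$ is a sum $\sum_lA_l$ with $A_l\in\mathcal T_l(I,J)$. Moreover, for all $A'\in\mathcal T_l(I,J)$,*

$$\|A'\|_2\le Ck2^{-l/2},\qquad\|A'\|_F\le2\sqrt{ak},\qquad\log|\mathcal T_l(I,J)|\le C2^ld\log^2p .$$

**Algorithm 2 (Multiscale minimum distance).**

*Input:* groups $l=0,\dots,L$ of $\lfloor n/(L+1)\rfloor$ users each, and

$$x_l=\frac{4^l\Lambda^3p^2}{kN},\qquad T_l=x_l^{-1/m},\qquad\eta_l=k2^{-l/2}x_l^\beta .$$

1. A user in group $l$ forms $Y=XX^T\mathbf 1\{\|X\|_2^2\le pT_l\}$ and draws a $p\times p$ standard Gaussian matrix $G$. The user sends $G$ and a sign $b$ with
$$\mathbb E[b\mid G,X]=\tanh(\epsilon/2)\,\frac{\|Y\|_F}{pT_l}\operatorname{sign}\langle G,Y\rangle .$$
2. The server computes the average $\bar Z_l$ of $g_1^{-1}pT_l\coth(\epsilon/2)\,bG$ over group $l$.
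3. Among symmetric matrices with entries in $[-1,1]$ that satisfy (1) with $\theta=\theta_{\rm pri}$, return a minimizer $\hat\Sigma$ of
$$\max_{l,I,J}\ \max_{A\in\mathcal T_l(I,J)}\frac{|\langle A,\bar Z_l-\hat\Sigma\rangle|}{\eta_l\sqrt{|I||J|}} .$$

**Remark 3.** Step 1 is a variant of the Euclidean mechanism of [11]. It is $\epsilon$-LDP by Remark 2, since $G$ is independent of $X$. No randomness is shared.

**Theorem 3.** *For every $P\in\mathcal P_m(s)$, the output of Algorithm 2 satisfies*
$$\mathbb E\|\hat\Sigma-\Sigma\|_2\le C\Lambda^{7/2}\,s^{\max\{1/2+1/m,\ 1-1/m\}}(p^2/N)^\beta .$$

**Theorem 4.** *There is an absolute constant $C_0$ such that, if $C_0\log p\le s\le p^{(m-2)/(2m-2)}$, then*
$$\mathcal R_{\rm pri}\ge\frac cm\min\big\{1,\ s^{1-1/m}(p^2/N)^\beta\big\}.$$

**Remark 4.** Both lower bounds place the signal on an event of small probability $\pi$, as in [11].

- Theorem 2 uses unknown blocks with constant correlation. Its entries have size $\pi^{2\beta}$, where $\pi^2\asymp p^2/(sN)$.
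- Theorem 4 uses a sparse random graph with one hidden bit per row, in the spirit of [3]. The correlation is of order $s^{-1/2}$, so its entries have size $s^{-1/2}\pi^{2\beta}$, where now $\pi^2\asymp sp^2/N$.

The second construction gives larger entries exactly when $m>4$. Its prior depends on the kernels, as in the private-coin testing bounds of [8].

## 4. The Four-Moment Threshold

Write $\approx$ for equality up to powers of $\Lambda$ and constants depending on $m$.

**Theorem 5.**

*(i) For every $m>2$, $\ \mathcal R_{\rm int}\approx\mathcal R_{\rm pub}\approx s^{1/2+1/m}(p^2/N)^\beta$.*

*(ii) If $2<m\le4$, then $\mathcal R_{\rm pri}\approx\mathcal R_{\rm pub}$.*

*(iii) If $m>4$, $s\le p^{(m-2)/(2m-2)}$ and $s\theta_{\rm pri}\le1$, then*
$$\mathcal R_{\rm pri}\approx s^{1-1/m}(p^2/N)^\beta\approx s^{1/2-2/m}\,\mathcal R_{\rm pub}.$$

This follows directly from Theorems 1–4. When $s<C_0\log p$, Theorem 2 supplies the lower bound in (iii). The range of $s$ in (iii) always includes $s\le p^{1/3}$.

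Consequently, a small error $\alpha$ requires and can be achieved with about $\epsilon^{-2}p^2s^{\gamma}\alpha^{-2m/(m-2)}$ users, where $\gamma$ is given in the last two rows of Table 1. The first row is the guarantee for clipping and thresholding, that is, for level $l=0$ of Algorithm 1.

**Table 1.** The exponent $\gamma$ of the sparsity in the sample size.

| | $2<m\le4$ | $m>4$ | $m=6$ | $m\to\infty$ |
|---|---|---|---|---|
| Thresholding bound | $\frac{2m}{m-2}$ | $\frac{2m}{m-2}$ | $3$ | $2$ |
| Private-coin, optimal | $\frac{m+2}{m-2}$ | $\frac{2m-2}{m-2}$ | $5/2$ | $2$ |
| Public-coin or interactive, optimal | $\frac{m+2}{m-2}$ | $\frac{m+2}{m-2}$ | $2$ | $1$ |

**Remark 5** ($l_q$-sparsity). Replace Condition (ii) by $\max_i\sum_j|\sigma_{ij}|^q\le s$ with $0<q<1$, as in [1]. Let $\theta(\cdot)$ be $\theta_{\rm pub}$ or $\theta_{\rm pri}$, and let $k$ solve $k\theta(k)^q=s$. If $C\log p\le k\le p^{(m-2)/(2m-2)}$ and $k\theta(k)\le1$, the corresponding risk is $\approx k\theta(k)$.

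Indeed, (1) holds with sparsity $\lceil k\rceil$, which gives the upper bound. The hard laws with sparsity $k'=\lfloor ck\rfloor$ have off-diagonal entries at most $C\theta(k')$. Their row sums $\sum_j|\sigma_{ij}|^q$ are therefore at most $1+k'(C\theta(k'))^q\le s$, which gives the lower bound.

**Remark 6** (Approximate privacy). The non-interactive lower bounds also hold under the $(\epsilon,\delta)$-LDP of [1] when $\delta\le c/n$. Truncate the density of $Q_u(\cdot\mid x)$ with respect to $Q_u(\cdot\mid0)$ to $[e^{-\epsilon},e^\epsilon]$, discard any singular part and renormalize. This gives a $3\epsilon$-LDP kernel and changes the transcript law by $O(n\delta)$ in total variation. Both proofs bound an expected fraction of wrong guesses from below by a constant, so only their constants change.

## 5. Discussion

Under moment assumptions alone, the optimal locally private error has a phase transition at four moments. Up to four moments, all three kinds of protocols are equally accurate, apart from logarithms. Beyond four moments, a shared seed gives a polynomial gain, and interaction gives no further polynomial gain.

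Several questions remain open. We have not determined $\mathcal R_{\rm pri}$ for $m>4$ and $s>p^{(m-2)/(2m-2)}$, the exact logarithmic factors, or the risk under the additional constraint $\|X\|_2=1$ of [1]. Algorithm 1 runs in expected polynomial time. We do not know a polynomial-time private-coin method that attains the rate of Theorem 3.

## Appendix A

**Proof of Theorem 1.** Consider an ideal experiment in which the levels are drawn only once and every pair $(e,l)$ has its own batch. Since $\mathbb E\sum_e\sum_{l\le h_e}n_l\le n/2$, the acceptance event in Step 1 has probability at least $1/2$. The actual risk is therefore at most twice the ideal risk. In the ideal experiment, the levels are independent of all the $z_{e,l}$.

Suppose $x_l<1$. Since $\mathbb E|X_iX_j|^{m/2}\le1$, the bias of $y_{e,l}$ is at most $T_l^{1-m/2}=\theta_l$. By Hoeffding's inequality, $|y_{e,l}-\mathbb Ey_{e,l}|\le T_l\sqrt{x_l}=\theta_l$ for all such $(e,l)$, except with probability $(np)^{-7}$. On this event,

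$$|z_{e,l}-\sigma_e|\le5\min\{|\sigma_e|,\theta_l\},\qquad z_{e,l}\ne0\ \Rightarrow\ |\sigma_e|>\theta_l\ge\theta_L. \tag{A1}$$

These statements also hold when $x_l\ge1$, because $|\sigma_e|\le1$.

Fix values $z_{e,l}$ satisfying (A1). As $\theta_L\ge\theta_{\rm pub}$, inequality (1) shows that the matrix $(z_{e,L})$ is within $5s\theta_L$ of $\Sigma$ in spectral norm. The remaining errors

$$\hat\sigma_e-z_{e,L}=\sum_{l=1}^L\big(2^l\mathbf 1\{h_e\ge l\}-1\big)(z_{e,l}-z_{e,l-1})$$

are independent and centered. By (1) and (A1), they vanish outside a fixed set with at most $s$ positions per row.

We have $|z_{e,l}-z_{e,l-1}|\le C\theta_l\le C2^{(L-l)/2}\theta_L$. Hence each error is bounded by $Cs\theta_L$ and has standard deviation at most $CL\sqrt s\,\theta_L$. By Lemma 1, the error matrix has expected norm at most $C\Lambda s\theta_L\le C\Lambda^2s\theta_{\rm pub}$.

Finally, the loss never exceeds $Cp^2$. The exceptional event thus contributes at most $C/n\le Cs\theta_{\rm pub}$. $\square$

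**Proof of Theorem 2.** The information bound combines (2) with an orthogonality argument of the kind used in [15].

*Construction.* Put
$$k=\min\{\lfloor s/2\rfloor,\lfloor p/16\rfloor\},\quad r=\lfloor p/(2k)\rfloor,\quad K=\lfloor kr/2\rfloor,\quad \pi^2=\frac{kr^2}{32N}.$$
Then $k\ge s/32$, $r\ge8$ and $cp^2/(sN)\le\pi^2\le p^2/(sN)\le1$.

Call $g\subseteq[kr]\times[r]$ *admissible* if each $j\in[kr]$ lies in at most one pair of $g$ and each $a\in[r]$ lies in at most $k$ pairs. Draw $\zeta$ uniformly from $\{\pm1\}^r$. Given $\zeta$, draw independent signs $Y_j$, with mean $\zeta_a/2$ if $(j,a)\in g$ and mean zero if $j$ is unmatched. Let $\xi$ be an independent Bernoulli$(\pi)$ variable.

Let $P_g$ be the law of $\pi^{-1/m}\xi\,(Y,\zeta,\dots,\zeta)$, with $k$ copies of $\zeta$, padded with zeros. Each row of its covariance matrix $\Sigma_g$ has at most $2k$ nonzero entries, so $P_g\in\mathcal P_m(s)$.

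The block of $\Sigma_g$ between $Y$ and the copies of $\zeta$ consists of $k$ copies of $\frac12\pi^{2\beta}$ times the incidence matrix of $g$. A difference of incidence matrices has rank at most $r$. Therefore

$$\|\Sigma_g-\Sigma_{g'}\|_2\ge\tfrac12\pi^{2\beta}\sqrt{k\,|g'\setminus g|/r}. \tag{A2}$$

*Information bound.* Choose $g'$ uniformly among admissible sets of size $K$, choose $e$ uniformly in $g'$, and put $g=g'\setminus\{e\}$. Given $g$, the pair $e$ is uniform on the set $E(g)$ of pairs that can be added to $g$. At least half of the $j$ are unmatched and at least half of the $a$ lie in fewer than $k$ pairs. Thus $|E(g)|\ge kr^2/4$.

For $e=(j,a)\in E(g)$, we have $dP_{g\cup\{e\}}/dP_g=1+\phi_e$, where $\phi_e=\xi Y_j\zeta_a/2$. By (2), the likelihood ratio of the transcripts is $\prod_u(1+\delta_{u,e}(z))$, where

$$\delta_{u,e}(z)=\mathbb E_g[\phi_ef_{u,z}],\qquad f_{u,z}=\frac{q_u(z,\cdot)}{\mathbb E_gq_u(z,X)}-1,\qquad|f_{u,z}|\le2\epsilon .$$

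The number $\delta_{u,e}(z)$ is the posterior mean of $\phi_e$ at the record of user $u$. So it is bounded by $1/2$ and has mean zero under $P_g$.

Given $\xi=1$, the functions $Y_j\zeta_a$ with $(j,a)\in E(g)$ are orthonormal under $P_g$. Bessel's inequality gives $\sum_{e\in E(g)}\delta_{u,e}(z)^2\le\pi^2\epsilon^2$. Using $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we obtain for the transcript laws

$$\frac1{|E(g)|}\sum_{e\in E(g)}\mathrm{KL}\big(P^Z_g\,\big\|\,P^Z_{g\cup\{e\}}\big)\le\frac{4N\pi^2}{kr^2}=\frac18 .$$

*Conclusion.* Let $\hat g$ be an admissible set of size $K$ that minimizes $\|\hat\Sigma-\Sigma_{\hat g}\|_2$. If the data came from $P_g$, the event $e\in\hat g$ would have probability at most $K/|E(g)|\le1/4$. By Pinsker's inequality, it has probability at most $1/2$ when the data come from $P_{g'}$. Hence $\mathbb E|g'\setminus\hat g|\ge K/2$, and so $\mathbb E\sqrt{|g'\setminus\hat g|}\ge\sqrt K/2$. By (A2),

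$$\mathbb E\|\hat\Sigma-\Sigma_{g'}\|_2\ge\tfrac12\mathbb E\|\Sigma_{\hat g}-\Sigma_{g'}\|_2\ge ck\pi^{2\beta}\ge cs\theta_{\rm pub}.\qquad\square$$

**Proof of Lemma 2.** We use Maurey's sampling argument to construct nets $\mathcal N_l\subseteq\mathcal A_{IJ}$ that approximate every member within $Ck2^{-l/2}$ in spectral norm and satisfy $\log|\mathcal N_l|\le C2^ld\log^2p$.

Put $w=2^l(\log p)/k$. If $w\ge1$, which includes the case $l=L$, take $\mathcal N_l=\mathcal A_{IJ}$. The logarithm of its size is at most $Cdk\log p$, as required.

If $w<1$, keep each entry of $A\in\mathcal A_{IJ}$ independently with probability $w$, and divide by $w$. By Lemma 1, the result is at expected distance at most $Ck2^{-l/2}$ from $A$. Its expected number of nonzero entries is at most $wdk$. By Markov's inequality, some realization is within three times both bounds. There are at most $(2p^2+1)^{3wdk}$ such realizations. For each one that occurs, put into $\mathcal N_l$ one member of $\mathcal A_{IJ}$ that it approximates.

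Let $\mathcal T_0=\mathcal N_0$. For $l\ge1$, let $\mathcal T_l$ consist of the differences between the nearest points to $A$ in $\mathcal N_l$ and in $\mathcal N_{l-1}$, as $A$ ranges over $\mathcal A_{IJ}$. Each $A$ is then a telescoping sum. The stated bounds follow because all members of $\mathcal A_{IJ}$ have spectral norm at most $k$ and Frobenius norm at most $\sqrt{ak}$. $\square$

**Proof of Theorem 3.** Since $\mathbb E[G\operatorname{sign}\langle G,Y\rangle\mid Y]=g_1Y/\|Y\|_F$ for $Y\neq0$, we have $\mathbb E\bar Z_l=\Sigma-\Gamma_l$, where

$$\Gamma_l=\mathbb E\big[XX^T\mathbf 1\{\|X\|_2^2>pT_l\}\big].$$

By Minkowski's and Markov's inequalities, $\mathbb P\{\|X\|_2^2>pT_l\}\le T_l^{-m/2}$. By Hölder's inequality, the diagonal entries of $\Gamma_l$ are then at most $T_l^{1-m/2}=x_l^\beta$. For $A\in\mathcal T_l(I,J)$, the bound $|X^TAX|\le\|A\|_2\|X_I\|_2\|X_J\|_2$ and the Cauchy–Schwarz inequality give

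$$|\langle A,\Gamma_l\rangle|\le\|A\|_2\sqrt{|I||J|}\,x_l^\beta\le C\eta_l\sqrt{|I||J|}.$$

Next, $|\langle A,bG\rangle|=|\langle A,G\rangle|$, so $\langle A,bG\rangle$ is sub-Gaussian with scale $C\|A\|_F$. With probability at least $1-2e^{-t}$,

$$|\langle A,\bar Z_l-\mathbb E\bar Z_l\rangle|\le C\|A\|_F\,pT_l\sqrt{t\Lambda/N}.$$

Take $t=C'2^ld\Lambda^2$ with $C'$ large. The right side is at most
$$C\sqrt{ad}\,k2^{-l/2}T_l\sqrt{x_l}=C\eta_l\sqrt{|I||J|}.$$
At most $(p+1)^{2d}$ pairs $(I,J)$ have a given $d$. A union bound shows that, except with probability $(np)^{-7}$, the objective in Step 3 is at most $C$ at $\Sigma$. It is then also at most $C$ at $\hat\Sigma$. On this event, Lemma 2 shows that $\Delta=\hat\Sigma-\Sigma$ satisfies

$$|\langle A,\Delta\rangle|\le C\sqrt{|I||J|}\sum_l\eta_l\qquad\text{for all }I,J\text{ and }A\in\mathcal A_{IJ}. \tag{A3}$$

Let $S$ be the set of positions where $|\sigma_{ij}|$ or $|\hat\sigma_{ij}|$ exceeds $\theta_{\rm pri}$. By (1), $S$ has at most $k$ positions per row and column, and the part of $\Delta$ outside $S$ has norm at most $2s\theta_{\rm pri}$.

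Let $D_{ij}=|\Delta_{ij}|\mathbf 1\{(i,j)\in S\}$. Applying (A3) to the signs of $\Delta$ on $S\cap(I\times J)$ gives $\mathbf 1_I^TD\mathbf 1_J\le C\sqrt{|I||J|}\sum_l\eta_l$.

A nonnegative unit vector $y$ equals $\int_0^\infty\mathbf 1_{\{i:y_i>t\}}\,dt$. If $y_{(i)}$ is its decreasing rearrangement, then

$$\int_0^\infty|\{i:y_i>t\}|^{1/2}dt=\sum_iy_{(i)}(\sqrt i-\sqrt{i-1})\le\sqrt{1+\log p}.$$

Hence $\|D\|_2\le C\Lambda\sum_l\eta_l$, and this bounds the part of $\Delta$ on $S$. Finally,

$$\eta_l=k^{1/2+1/m}\,2^{l(1/2-2/m)}(\Lambda^3p^2/N)^\beta .$$

This is largest at $l=0$ if $m\le4$, and at $l=L$ if $m\ge4$. In both cases $\sum_l\eta_l\le C\Lambda^{5/2}s\theta_{\rm pri}$. The exceptional event is negligible because $\|\Delta\|_2\le2p$. $\square$

The proof of Theorem 4 needs two lemmas. The difficulty is that the unknown graph is common to all users, so it might serve as a substitute for a seed. The lemmas show that a message depends on each row of the graph almost linearly, with coefficients that do not depend on the other rows.

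For $U\in\mathbb R^{r\times r}$ with $\|U\|_2<1$, let $\gamma_U$ be the centered normal law with covariance
$$K_U=\begin{pmatrix}\mathrm{Id}&U\\U^T&\mathrm{Id}\end{pmatrix}.$$

Let $\chi$ be the convolution of the indicator of $\{\|U\|_2\le5/12\}$ with a product of $r^2$ copies of a fixed smooth density, rescaled to have support in $[-1/(12r),1/(12r)]$. Then $\chi=1$ when $\|U\|_2\le1/3$, and $\chi=0$ when $\|U\|_2>1/2$. Its partial derivatives of order at most three are bounded by $Cr^3$.

For measurable $f:\mathbb R^{2r}\to[-1,1]$, put $F(U)=\chi(U)\int f\,d\gamma_U$, extended by zero. For a tuple $\iota=(e_1,\dots,e_d)$ of matrix positions and $\|U\|_2\le1/4$, define

$$M_\iota(U)=\sup_{\|E\|_F\le1/16}|\partial_\iota F(U+E)| .$$

Set $M_\iota(U)=0$ if $\|U\|_2>1/4$.

**Lemma A1.** *For $d\le3$ and all $U$, we have $\sum_\iota M_\iota(U)^2\le C$, where the sum runs over all $d$-tuples. All partial derivatives of $F$ of order at most three are bounded by $Cr^3$.*

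**Proof.** Let $F_0(U)=\int f\,d\gamma_U$ and $\tilde f(y)=\mathbb Ef(y+G/2)$, where $G$ is a standard normal vector. Bessel's inequality for the Hermite expansion of $f(y+G/2)$ gives, for every $d$,
$$\|\nabla^{2d}\tilde f(y)\|_F\le4^d\sqrt{(2d)!}\le8^dd!.$$

For $\|U\|_2\le1/2$, we have $F_0(U)=\mathbb E\tilde f(Y)$ with $Y\sim N(0,K_U-\mathrm{Id}/4)$. By the heat equation for the normal density, differentiation in $U_{ja}$ acts on $\tilde f$ as $\partial_j\partial_{r+a}$. Hence $\|\nabla^dF_0(U)\|_F\le8^dd!$. The second assertion now follows from the product rule.

If $\|U\|_2\le1/4$, then $F=F_0$ on the ball in the definition of $M_\iota$. The derivative bound shows that its Taylor series converges on this ball. Thus
$$M_\iota(U)\le\sum_{l\ge0}\frac{\|\nabla^l\partial_\iota F_0(U)\|_F}{16^l\,l!}.$$
By Minkowski's inequality,
$$\Big(\sum_\iota M_\iota(U)^2\Big)^{1/2}\le\sum_{l\ge0}\frac{8^{d+l}(d+l)!}{16^l\,l!}=2\cdot16^dd!.\qquad\square$$

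We now define a family of priors. Let $C\log r\le k\le\sqrt r$ with $C$ large, and put
$$\omega=k/r,\qquad\rho=c_1/\sqrt k,$$
where $c_1\le1/64$ is a small absolute constant.

Fix any $W=(w_e)\in[0,\omega]^{r\times r}$. Let $\Theta=(\tau,v,B)$, where $\tau,v$ are uniform on $\{\pm1\}^r$, $B_e\sim\text{Bernoulli}(w_e)$, and all coordinates are independent. Define

$$U_{ja}=\rho\,\tau_jv_a(B_{ja}-w_{ja}),\qquad V_{ja}=\frac{c_1}{k}\,\tau_jv_aw_{ja}.$$

Call $\Theta$ *regular* if $\|U\|_2\le1/4$ and every row and column of $B$ has at most $2k$ ones. By Lemma 1 and Chernoff's inequality, the constants can be fixed so that $\Theta$ is irregular with probability at most $r^{-20}$, for every $W$. If $\Theta$ is regular, each row and column of $U$ has $l_1$ norm at most $3\rho k$ and Euclidean norm at most $1/32$.

Let $U_j$ be the matrix that keeps only row $j$ of $U$, and put $U^{-j}=U-U_j$. Use the same notation for $V$ and $B$. Let $\mathcal C_j=(v,\tau_{-j},B^{-j})$, and write $\operatorname{Var}_j$ for the conditional variance given $\mathcal C_j$.

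**Lemma A2.** *The matrix $\ell=\mathbb E\nabla F(U)$ satisfies $\|\ell\|_F\le C$, and*

$$\sum_j\mathbb E\operatorname{Var}_j\big(F(U)-\langle U,\ell\rangle\big)\le\frac C{kr},\qquad\sum_j\mathbb E\operatorname{Var}_jF(V)\le\frac C{r^2}.$$

**Proof.** By the uniform bound in Lemma A1, irregular parameters contribute at most $Cr^{-10}$ to each sum below. We omit these contributions. The bound on $\ell$ follows from Lemma A1 with $d=1$.

We use the Efron–Stein inequality [18] in the form $\mathbb E\|Y-\mathbb EY\|^2\le\sum_i\mathbb E\|Y-Y_i\|^2$. Here $Y$ is a function of independent variables, and $Y_i$ is any function that omits the $i$th variable.

*Step 1: the gradient concentrates.* Apply this inequality to the variables $(\tau_j,B_j)$ and $v_a$, deleting row $j$ or column $a$ of $U$ respectively.

Let $U'$ be obtained from $U$ by resampling $B_j$. When both parameters are regular, the following holds:

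$$\text{if }\tilde U^{-j}=U^{-j}\text{ and }\|\tilde U_j\|_F\le\|U_j\|_F,\text{ then }\|\tilde U-U'\|_F\le1/16. \tag{A4}$$

Put $\bar M_e^2=\sum_{e'}M_{e,e'}^2$. By (A4) and the Cauchy–Schwarz inequality,

$$\|\nabla F(U)-\nabla F(U^{-j})\|_F^2\le\Big(\sum_a|U_{ja}|\bar M_{ja}(U')\Big)^2\le3\rho k\sum_a|U_{ja}|\bar M_{ja}(U')^2 .$$

The variable $|U_{ja}|$ is independent of $U'$ and has mean at most $2\rho\omega$. Also, $U'$ has the law of $U$. Summing over $j$, and treating the columns in the same way, we obtain

$$\mathbb E\|\nabla F(U)-\ell\|_F^2\le C\rho^2k\omega\le C/k. \tag{A5}$$

*Step 2: variance from $B_j$.* Changing $B_e$ changes $F(U)-\langle U,\ell\rangle$ by at most $\rho|\partial_eF(U)-\ell_e|+\rho^2M_{e,e}(U)$. By the Efron–Stein inequality and (A5), the expected variances given $(\mathcal C_j,\tau_j)$ sum to at most
$$C\omega\rho^2(1/k+\rho^2)\le C/(kr).$$

*Step 3: variance from $\tau_j$.* It remains to compare the means over $B_j$ for $\tau_j=1$ and $\tau_j=-1$. The linear term has the same mean in both cases. For $F$, flip the entries of row $j$ one at a time, as in Lindeberg's method.

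When entry $e=(j,a)$ is flipped, expand around the matrix in which this entry is zero. The terms of orders zero and two cancel, and the term of order one has mean zero. By (A4), the remainder is at most $|U_e|^3M_{e,e,e}(U')$. Since $\mathbb E|U_e|^3\le\rho^3\omega$, the two means differ by at most
$$\rho^3\omega\sum_a\mathbb E\big[M_{ja,ja,ja}(U')\mid\mathcal C_j,\tau_j\big].$$
By the Cauchy–Schwarz inequality and Lemma A1, the expected squares of these bounds sum over $j$ to at most $C\rho^6\omega^2r\le C/(kr)$. Together with Step 2, this proves the first inequality.

*Step 4: the matrix $V$.* We have $\|V\|_F\le c_1$, so all derivatives needed here are bounded by the numbers $M_\iota(0)$. Each row and column of $V$ has squared norm at most $1/r$. Put $\ell'=\mathbb E\nabla F(V)$. Deleting rows and columns as in Step 1 gives
$$\mathbb E\|\nabla F(V)-\ell'\|_F^2\le\frac2r\sum_e\bar M_e(0)^2\le\frac Cr.$$
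By Taylor's formula,
$$F(V)-F(V^{-j})=\langle V_j,\ell'\rangle+\langle V_j,\nabla F(V)-\ell'\rangle+R_j,\qquad R_j^2\le\frac1{r^2}\sum_{a,a'}M_{ja,ja'}(0)^2 .$$
The signs $v_a$ are independent and $|V_e|\le1/r$, so $\sum_j\mathbb E\langle V_j,\ell'\rangle^2\le\|\ell'\|_F^2/r^2$. The expected squares of the other two terms also sum to at most $C/r^2$. Since $V^{-j}$ is determined by $\mathcal C_j$, the second inequality follows. $\square$

**Proof of Theorem 4.** Put $r=\lfloor p/2\rfloor$ and $k=c_0s$. The absolute constants $c_0$ and $c_2$ will be chosen small, and then $C_0$ large, so that the preceding construction applies.

*Step 1: the distributions.* Set
$$\pi'=c_2\min\big\{1,\ (k^{1+1/(2\beta)}r^2/N)^{1/2}\big\},\qquad\pi=k^{-1/(4\beta)}\pi',$$
and let $T=(2g_m\pi)^{-1/m}$ and $T'=(2g_m\pi')^{-1/m}$. Since $1+1/(2\beta)=(2m-2)/(m-2)$, the assumption on $s$ gives

$$k^2\le3c_0^2r,\qquad N\pi^2\le c_2^2kr^2,\qquad N\pi'^2\le c_2^2r^3. \tag{A6}$$

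Define $P_\Theta$ as the following mixture.

- With probability $\pi\chi(U)$, let $X=TY$ with $Y\sim\gamma_U$.
- With probability $\pi'$, let $X=T'Y$ with $Y\sim\gamma_V$.
- Otherwise, let $X=0$.

Append a zero coordinate if $p$ is odd. Condition (i) holds by the choice of $T$ and $T'$.

We have $\pi'T'^2=\sqrt k\,\pi T^2$. For regular $\Theta$, the terms containing $w_{ja}$ therefore cancel in the off-diagonal block of the covariance matrix:

$$(\Sigma_{12})_{ja}=\pi T^2U_{ja}+\pi'T'^2V_{ja}=\vartheta\,\tau_jv_aB_{ja},\qquad\vartheta=\pi T^2\rho. \tag{A7}$$

The two diagonal blocks are multiples of the identity. Each row has at most $2k+1\le s$ nonzero entries, so $P_\Theta\in\mathcal P_m(s)$. Moreover,

$$\vartheta k=c_1(2g_m)^{-2/m}\pi'^{2\beta}\ge\frac cm\min\{1,\ s^{1-1/m}(p^2/N)^\beta\}. \tag{A8}$$

*Step 2: fitting the prior to the protocol.* Fix a private-coin protocol. Let $\nu_u=Q_u(\cdot\mid0)$, and write $Q_u(dz\mid x)=(1+f_{u,z}(x))\nu_u(dz)$. Then $|f_{u,z}|\le2\epsilon$, $f_{u,z}(0)=0$ and $\int f_{u,z}(x)\,\nu_u(dz)=0$.

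Let $F_{u,z}$ and $F^*_{u,z}$ be the functions $F$ associated with $y\mapsto f_{u,z}(Ty)$ and $y\mapsto f_{u,z}(T'y)$. Lemmas A1 and A2 apply to them after division by $2\epsilon$. Under $P_\Theta$, the message of user $u$ has $\nu_u$-density $1+\Phi_{u,z}$, where
$$\Phi_{u,z}=\pi F_{u,z}(U)+\pi'F^*_{u,z}(V).$$

Put $\ell_{u,z}=\mathbb E\nabla F_{u,z}(U)$. Then $\|\ell_{u,z}\|_F\le C\epsilon$ and $\int\ell_{u,z}\,\nu_u(dz)=0$. Define

$$H_e(W)=18\pi^2\rho^2\sum_u\int(\ell_{u,z})_e^2\,\nu_u(dz).$$

By (A6), $\sum_eH_e(W)\le CN\pi^2/k\le r^2/100$ for every $W$, if $c_2$ is small.

The prior has finitely many atoms, and $\nabla F_{u,z}$ is continuous and uniformly bounded. Thus $H_e$ is continuous in $W$ by dominated convergence. Brouwer's fixed point theorem gives $W\in[0,\omega]^{r\times r}$ such that

$$w_e=\omega\min\{1,(2-H_e(W))_+\}\qquad\text{for all }e.$$

We use this $W$ from now on. It has two properties.

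(a) If $w_e>0$, then $H_e\le2$.

(b) At most $r^2/100$ positions have $w_e<\omega$. Hence all but $r/50$ rows satisfy $\sum_aw_{ja}\ge k/2$.

*Step 3: splitting the experiment.* Let $Z$ be the transcript. Fix a row $j$, write $|B_j|$ for its number of ones, and define

$$A_{u,z}=\pi\langle U_j,\ell_{u,z}\rangle\mathbf 1\{|B_j|\le2k+1\},\qquad \bar\Phi_{u,z}=\mathbb E[\Phi_{u,z}-A_{u,z}\mid\mathcal C_j],$$
$$R_{u,z}=\Phi_{u,z}-A_{u,z}-\bar\Phi_{u,z}.$$

Each of these three functions has $\nu_u$-integral zero and is bounded by $Cc_2\le1/6$. Thus $1+3A_{u,z}$, $1+3\bar\Phi_{u,z}$ and $1+3R_{u,z}$ are probability densities, and their average is $1+\Phi_{u,z}$.

Given $\Theta$, let $Z^A$ and $Z^R$ be independent transcripts whose messages are drawn independently from the first and third densities. We can generate $Z$ from $(Z^A,Z^R,\mathcal C_j)$ by choosing one of the three densities at random for each user. By data processing and the chain rule,

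$$\mathcal I(\tau_j;Z\mid\mathcal C_j)\le\mathcal I(\tau_j;Z^A\mid\mathcal C_j)+\mathcal I(\Theta;Z^R\mid\mathcal C_j,Z^A). \tag{A9}$$

The last term is at most
$$\mathbb E\,\mathrm{KL}\Big(P_{Z^R\mid\Theta}\,\Big\|\,\bigotimes_u\nu_u\Big)\le9\sum_u\int\mathbb ER_{u,z}^2\,\nu_u(dz).$$

Here $\mathbb ER_{u,z}^2=\mathbb E\operatorname{Var}_j(\Phi_{u,z}-A_{u,z})$. Removing the indicator changes $A_{u,z}$ by a variable with second moment at most $C\pi^2\epsilon^2r^{-19}$. Replacing $U_j$ by $U$ does not affect $\operatorname{Var}_j$. By Lemma A2 and (A6), the average over $j$ of the last term in (A9) is therefore at most

$$CN\Big(\frac{\pi^2}{kr^2}+\frac{\pi'^2}{r^3}\Big)\le Cc_2^2. \tag{A10}$$

*Step 4: the linear experiment.* The law of $Z^A$ depends on $\Theta$ only through $B_j$ and $y=\tau_jv$. The vector $y$ is uniform on $\{\pm1\}^r$ and independent of $B_j$. The chain rule and independence give

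$$\mathcal I(\tau_j;Z^A\mid\mathcal C_j)\le\mathcal I(y;Z^A)\le\sum_a\mathcal I(y_a;Z^A\mid y_{-a},B_{j,-a}).$$

Consider the term for $e=(j,a)$. It vanishes if $w_e=0$, so assume $w_e>0$. The event $|B_{j,-a}|>2k$ contributes at most $r^{-20}\log2$. Outside this event, the indicator in $A_{u,z}$ equals one.

Fix such values of $y_{-a}$ and $B_{j,-a}$, and put $t=y_a(B_e-w_e)$. Given $t$, the transcript $Z^A$ has a product law $\mathbb L_t$ with densities
$$d_u(z)+3\pi\rho\,t\,(\ell_{u,z})_e ,$$
where $d_u\ge1/2$ is a density that does not depend on $t$. Direct integration gives

$$\int\frac{d\mathbb L_t}{d\mathbb L_0}\frac{d\mathbb L_{t'}}{d\mathbb L_0}\,d\mathbb L_0=\prod_u(1+tt'h_u),\qquad h_u=9\pi^2\rho^2\int\frac{(\ell_{u,z})_e^2}{d_u(z)}\,\nu_u(dz).$$

By (a), $\sum_uh_u\le H_e\le2$. Given $y_a$, we have $\mathbb Et=0$ and $|\mathbb Et^i|\le\omega$ for $i\ge2$. Expanding the product, we see that the chi-square divergence of the mixture $\mathbb E[\mathbb L_t\mid y_a]$ from $\mathbb L_0$ is at most
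$$\sum_{i\ge2}\frac{2^i}{i!}\,\omega^2\le8\omega^2 .$$
This also bounds the information about $y_a$. Summing over $a$, we obtain

$$\mathcal I(\tau_j;Z^A\mid\mathcal C_j)\le8k^2/r+r^{-19}. \tag{A11}$$

*Step 5: conclusion.* By (A6) and (A9)–(A11), we can choose $c_0$ and $c_2$ so that
$$\frac1r\sum_j\mathcal I(\tau_j;Z\mid\mathcal C_j)\le\frac18.$$

For any estimator $\hat\Sigma$, put $\hat\tau_j=\operatorname{sign}(\hat\Sigma_{12}v)_j$. This guess uses only $Z$ and $\mathcal C_j$. By Pinsker's and Jensen's inequalities, the expected number of wrong guesses is at least $r/4$.

Let $S$ count the rows with $\hat\tau_j\ne\tau_j$ and $|B_j|\ge k/4$. Property (b) and Chernoff's inequality give

$$\mathbb E\big[S\,\mathbf 1\{\Theta\text{ regular}\}\big]\ge r\Big(\frac14-\frac1{50}-e^{-k/16}-r^{-20}\Big)\ge\frac r5 .$$

For regular $\Theta$, (A7) gives $(\Sigma_{12}v)_j=\vartheta\tau_j|B_j|$. Hence

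$$\|\hat\Sigma-\Sigma\|_2\ge\frac{\|(\hat\Sigma_{12}-\Sigma_{12})v\|_2}{\sqrt r}\ge\frac{\vartheta k}4\sqrt{\frac Sr}\ge\frac{\vartheta k}4\cdot\frac Sr .$$

So the risk is at least $\vartheta k/20$ for some regular $\Theta$. Together with (A8), this proves the theorem. $\square$
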